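# Optimal Acceleration of EM: Faster Convergence in KL Divergence for Exponential Families via Convexity of the Missing Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation maximization (EM) can be very slow and many schemes have been proposed to speed it up, yet none is known to improve its worst-case rate. For exponential families, EM reaches $\varepsilon$-stationarity in Kullback-Leibler (KL) divergence in $\Delta/\varepsilon$ iterations, where $\Delta$ is the initial optimality gap. Faster rates from non-convex optimization require Lipschitz higher derivatives, which Gaussian mixtures do not have. We show that these conditions are unnecessary: along any line, the missing information is convex after a simple reweighting, whatever the data. This leads to a parametrization-invariant method that needs $O((1+\Delta)\varepsilon^{-5/6})$ E-steps. The constant depends only on the skewness and kurtosis of the complete-data model. For Gaussian mixtures with learned weights, means and covariances, and one pseudo-observation per component, it is an absolute constant. We also show that no deterministic method based on E-steps has a better dimension-free rate, and that EM itself can need order $\Delta/\varepsilon$ iterations.

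## 1 INTRODUCTION

The EM algorithm of Dempster et al. (1977) is the usual way to fit models with latent variables, and its slowness has been a concern from the start. Proposed remedies include Aitken extrapolation (Louis, 1982), conjugate gradients (Jamshidian and Jennrich, 1993), better augmentations (Meng and van Dyk, 1997; Liu et al., 1998), squared extrapolation (Varadhan and Roland, 2008), Anderson mixing (Henderson and Varadhan, 2019) and momentum (Polson and Sokolov, 2026; Wang, 2026). They often work well. To our knowledge, however, none has been shown to beat the global rate of EM on non-convex problems.

The rate to beat is due to Kunstner et al. (2021). They identified EM for exponential families with mirror descent, and showed that one of the first $T$ steps has size at most $\Delta/T$ in KL divergence. Their bound holds from any initialization, contains no smoothness constant and does not depend on the parametrization. Other analyses obtain linear rates under a log-Sobolev inequality (Caprio and Johansen, 2024) or a better dependence on the sample size (Fort et al., 2020), but assume Lipschitz gradients. We ask whether the exponent can be improved without such assumptions.

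There are two reasons to doubt it. Mirror descent cannot be accelerated under relative smoothness alone, even on convex problems (Dragomir et al., 2022) and even for the entropy (Aguirre and Ostrovskii, 2026). And acceleration on non-convex problems relies on Lipschitz second or third derivatives (Carmon et al., 2017). For a marginal likelihood these constants depend on the data and can be arbitrarily large, even when measured in the Fisher metric.

We show that EM can nevertheless be accelerated, and determine by how much. Writing $\theta^+$ for the EM update of $\theta$, the guarantees after $T\gg\Delta\ge1$ E-steps are, informally,

$$
\begin{aligned}
&\textbf{EM:} && \min_{t\le T}\mathrm{KL}[\theta_t^+\,\|\,\theta_t]\ \le\ \Delta/T,\\
&\textbf{Accelerated EM:} && \min_{t\le T}\mathrm{KL}[\theta_t^+\,\|\,\theta_t]\ \lesssim\ (\Delta/T)^{6/5}.
\end{aligned}
$$

The objective of EM is a difference of two log-partition functions. The mirror descent analysis uses only that the second is convex. We use that it is the logarithm of a Laplace transform, which forces negative curvature of the objective to persist long enough to be exploited. Three likelihood evaluations on a line then either find a better point or prove that the objective is nearly convex on a segment.

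Running a convex method until non-convexity yields progress is the idea of Carmon et al. (2017). They obtain the same exponent, up to a logarithm, when the gradient and the third derivative are Lipschitz. Our momentum schedule is a variant of FISTA-G (Lee et al., 2021), which builds on Kim and Fessler (2021). The new ingredient is the test for convexity, which needs no regularity from the data or from the way they are observed.

In summary, we:

- Show that the reweighted missing information is convex along lines, for every exponential family.
- Give an invariant method that needs $O(\Delta\varepsilon^{-5/6})$ E-steps, with no logarithmic factor. For Gaussian mixtures, the constant does not depend on the data, the dimension, the sample size or the number of components.
- Prove a matching lower bound, on a regression problem with missing responses and missing signs. For bounded kurtosis, EM is optimal for tolerances above one nat and suboptimal by a factor $\varepsilon^{-1/6}$ below.

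## 2 EM, EXPONENTIAL FAMILIES AND STATIONARITY

Let $x$ be the entire observed dataset and $z$ the latent variables. The complete-data distribution is an exponential family,

$$
p(x,z\mid\theta)\propto\exp\big(\langle S(x,z),\theta\rangle-A(\theta)\big),\qquad\theta\in\Omega\subseteq\mathbb R^d .
$$

Absorbing the base measure into a measure $\mu_x$ on $z$, the negative log-likelihood is

$$
\mathcal L(\theta)=A(\theta)-B(\theta),\qquad B(\theta)=\log\int e^{\langle S(x,z),\theta\rangle}\,\mu_x(dz).
$$

The gradient $s(\theta)=\nabla B(\theta)$ is the vector of expected sufficient statistics. The Hessians $\nabla^2A$ and $\nabla^2B\succeq0$ are the complete and the missing information. We write $\|h\|_\theta^2=\langle h,\nabla^2A(\theta)h\rangle$ for the Fisher norm, and $D_A(\phi,\theta)=A(\phi)-A(\theta)-\langle\nabla A(\theta),\phi-\theta\rangle$.

The EM update $\theta^+$ solves $\nabla A(\theta^+)=s(\theta)$. We use the stationarity measure of Kunstner et al. (2021),

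$$
G(\theta)=\mathrm{KL}\big[p(\cdot\mid\theta^+)\,\|\,p(\cdot\mid\theta)\big]
=\sup_{h}\big\{-\langle\nabla\mathcal L(\theta),h\rangle-D_A(\theta+h,\theta)\big\}.\tag{1}
$$

Convexity of $B$ gives $\mathcal L(\theta^+)\le\mathcal L(\theta)-G(\theta)$, and summing gives their rate.

An *E-step* at $\theta$ returns $s(\theta)$ and $\mathcal L(\theta)$. It is the only operation that touches the data, so it is our unit of cost. Both $\mathcal L$ and $G$ refer to the whole dataset and are not divided by the sample size. As one nat of log-likelihood already matters for inference, the tolerances of interest are below one.

### 2.1 Priors

Suppose there are $n$ independent observations, each with log-partition function $A_1$. A conjugate prior with $n_0>0$ pseudo-observations centered at $\theta_0\in\Omega$ adds $n_0A_1(\theta)-n_0\langle\nabla A_1(\theta_0),\theta\rangle$ to the objective. We then set $A=\nu A_1$ with $\nu=n+n_0$, and add $n_0\nabla A_1(\theta_0)$ to $S$. Everything below applies unchanged, with $G$ equal to $\nu$ times the KL divergence for one observation.

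## 3 MISSING INFORMATION ALONG A LINE

The derivatives of $B$ are not controlled by those of $A$. If we observe the absolute value $x$ of a $\mathcal N(\theta,1)$ variable, then $\mathcal L(\theta)=\theta^2/2-\log\cosh(x\theta)$ up to a constant. Although $A$ is quadratic, $\mathcal L''(0)=1-x^2$ and $\mathcal L''''(0)=2x^4$ are unbounded in $x$. The following one-sided property always holds.

**Proposition 1.** *Let $b(t)$ be $B(\theta+te)$ plus any affine function of $t$, on an interval where $\theta+te\in\Omega$. Then $b''e^{2b}$ is convex. In particular, if $\xi$ is a random variable on a compact subinterval with mean $t$, then*

$$
b''(t)\le\mathbb E\big[b''(\xi)\,e^{2(b(\xi)-b(t))}\big].\tag{2}
$$

*Proof.* We can write $Z(t)=e^{b(t)}=\int e^{tu}\lambda(du)$ for a positive measure $\lambda$, because the affine term only shifts and rescales $\lambda$. Then

$$
b''e^{2b}=Z''Z-(Z')^2=\tfrac12\iint(u-u')^2e^{t(u+u')}\,\lambda(du)\lambda(du'),
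$$

which is convex in $t$. Jensen's inequality gives (2). ∎

The identity is elementary, and is closely related to Pearson's inequality between skewness and kurtosis. Its use here comes from the exponential factor in (2). If $b$ grows quickly, then $\mathcal L=A-B$ drops and we make progress. Otherwise the factor is close to one, and the missing information at a point is bounded by its average nearby. That average can be read from likelihood values.

## 4 ASSUMPTIONS AND KURTOSIS

The first two assumptions say that EM is well defined and the gap is finite.

**A1** The family is minimal, its natural parameter space $\Omega$ is open, $B$ is finite on $\Omega$, and $\theta^+\in\Omega$ exists for every $\theta\in\Omega$.

**A2** The objective is bounded below by $\mathcal L^*$. We write $\Delta=\mathcal L(\theta_1)-\mathcal L^*$ for the gap at the initial point $\theta_1$.

The third bounds the skewness and excess kurtosis of the complete-data statistics.

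**A3** For every EM update $\theta$, the ball $\{\phi:\|\phi-\theta\|_\theta\le1/(2\sqrt\kappa)\}$ lies in $\Omega$. For all $\phi$ in this ball and all $h$,

$$
|\nabla^3A(\phi)[h,h,h]|\le\sqrt\kappa\,\|h\|_\phi^3,\qquad\nabla^4A(\phi)[h,h,h,h]\le\kappa\,\|h\|_\phi^4 .
$$

We take $\kappa\ge1$ until Section 5.3. The assumption places no bound on $B$, nor on the size or conditioning of $\nabla^2A$. Standardized cumulants shrink as observations are added, so in common models it is enough that no component or cell be nearly empty.

**Proposition 2.** *Let $A=\nu A_1$ and let A1 hold. Suppose there are events $E_1,\dots,E_q$ and $c_0\ge1$ such that, for every $\theta\in\Omega$ and every affine function $X$ of the statistics of one observation,*

$$
\mathbb E_\theta X^4\le c_0\,(\mathbb E_\theta X^2)^2\big/\min_j\mathbb P_\theta(E_j).\tag{3}
$$

*If every EM update has expected counts $\nu\,\mathbb P_\theta(E_j)\ge a$, then A3 holds with $\kappa=\max\{1,2c_0/a\}$. In every dimension, (3) holds for:*

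- *Gaussians with unknown mean and covariance, with $c_0=81$ and the sure event;*
- *Gaussian mixtures, with $c_0=81$ and the events $\{z=j\}$;*
- *latent class models, with $c_0=32$ and the events $\{z=j,\ x_i=l\}$, where $x_i$ is the $i$th categorical feature.*

The first case covers any pattern of missing or censored entries. In the other two, a conjugate prior with one pseudo-count per event ensures A1, A2 and $a=1$. The proofs are in Appendix A.

## 5 ACCELERATION OF EM FOR EXPONENTIAL FAMILIES

We first state the main result, then describe the method and show that it is optimal. The longer proofs are in Appendices B and C.

**Theorem 1.** *There is an absolute constant $C$ such that, under A1–A3 and for every $\varepsilon\in(0,1/\kappa]$, the method of Section 5.2 finds a point $\theta$ with $G(\theta)\le\varepsilon$ and $\mathcal L(\theta)\le\mathcal L(\theta_1)$ within*

$$
C\,(1+\kappa\Delta)\,(\kappa\varepsilon)^{-5/6}\quad\text{E-steps.}
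$$

*The method does not need to know $\varepsilon$ or $\Delta$.*

For $\kappa\Delta\ge1$ the bound is of order $\kappa^{1/6}\Delta\varepsilon^{-5/6}$, which is the bound for EM multiplied by $(\kappa\varepsilon)^{1/6}$. Proposition 2 gives $\kappa=162$ for the standard example.

**Corollary 1.** *Consider a Gaussian mixture with unknown weights, means and full covariances, and a conjugate prior with at least one pseudo-observation per component. For every dataset, initialization and $\varepsilon\le1$, the method finds a point with $G\le\varepsilon$ in $O((1+\Delta)\varepsilon^{-5/6})$ E-steps, with an absolute constant.*

### 5.1 Three Probes Certify Convexity

Fix an EM update $\theta$ and a radius $0<r\le1/(10\sqrt\kappa)$. Write $\|\cdot\|=\|\cdot\|_\theta$ and set

$$
f(h)=\mathcal L(\theta+h)-\mathcal L(\theta),\qquad\gamma=32\kappa r^2,\qquad m=\kappa r^4/9 .\tag{4}
$$

**Proposition 3.** *Let $\|y\|\le r$ and $\|e\|=1$. If $f(y+te)\ge f(y)-m$ for the three values $t\in\{-r,r,2r\}$, then*

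$$
\frac{d^2}{dt^2}f(y+te)\ge-\gamma\qquad\text{for all }t\in[0,r/3].
$$

Either a probe gains order $r^4$, or the curvature is at least of order $-r^2$ on a whole segment. We cannot probe every direction. But the analysis of a momentum method uses convexity on only two segments per iteration, and we can probe those.

### 5.2 The Accelerated Method

The method runs in rounds. A round takes an EM update $\theta$ and an integer $N\ge1$, and sets $r=1/(10N\sqrt\kappa)$. With the notation of (4), it works on $F(h)=f(h)+\frac\gamma2\|h\|^2$. The gradient of $F$ in the Fisher inner product at $\theta$ is

$$
\operatorname{grad}F(h)=\nabla^2A(\theta)^{-1}\big[\nabla A(\theta+h)-s(\theta+h)\big]+\gamma h .
$$

It costs one E-step and one linearized M-step, as in the EM gradient algorithm of Lange (1995). The momentum coefficients are $\beta_0=\beta_N=0$ and, for $1\le k\le N-1$,

$$
\beta_k=\frac{\tau_k-1}{\tau_{k-1}},\qquad\text{where}\quad\tau_{N-1}=3,\quad\tau_{k-1}=1+\sqrt{\tau_k^2-\tau_k+1}.
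$$

A round has three parts.

1. **Momentum.** Let $y_{-1}=y_0=0$, and let $\Pi$ be the projection onto the ball $\|h\|\le r/12$, which is a rescaling. For $k=0,\dots,N$, compute
$$
u_k=y_k+\beta_k(y_k-y_{k-1}),\qquad y_{k+1}=\Pi\big(u_k-\tfrac13\operatorname{grad}F(u_k)\big).
$$
2. **Probes.** For each $k\le N$ and each $y\in\{y_k,y_{N+1}\}$ with $y\ne u_k$, let $e=(u_k-y)/\|u_k-y\|$. Evaluate $f$ at $y-re$, $y+re$ and $y+2re$.
3. **EM step.** Let $h$ have the lowest value of $f$ among the $u_k$, the $y_k$ and the probes. Record the progress $P=-f(h)\ge0$ and return $(\theta+h)^+$.

The first round starts from $\theta_1^+$ with $N=1$. Each later round starts from the output of the previous one, and $N$ is doubled after every round with $P<m$.

A round uses at most $8(N+1)\le16N$ E-steps, all inside the ball of A3, and decreases $\mathcal L$ by at least $P$. It refers only to the affine structure of the natural parameters and to the Fisher metric. Both are determined by the family, so the fitted distributions do not depend on how the model is parametrized.

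The next result says that a round either gains $m$, or gains the worth of order $N^2$ EM steps.

**Proposition 4.** *If $P<m$, then $\mathcal L(\theta+y_N)\le\mathcal L(\theta)$ and $G(\theta+y_N)\le529\,P/N^2$.*

*Proof of Theorem 1.* We have $m=1/(9\cdot10^4\kappa N^4)$. By Proposition 4, a round with $P<m$ finds a point with $G\le1/(\kappa N^6)$. Let $N_\varepsilon$ be the smallest power of two that is at least $(\kappa\varepsilon)^{-1/6}$, so that $N_\varepsilon\le2(\kappa\varepsilon)^{-1/6}$. We are done after the round with $N=N_\varepsilon$ and $P<m$.

Up to then there is one round with $P<m$ for each power of two, and together they cost at most $32N_\varepsilon$ E-steps. Every other round costs at most $16N_\varepsilon$ and decreases $\mathcal L$ by at least $1/(9\cdot10^4\kappa N_\varepsilon^4)$. The total is $O(N_\varepsilon+\kappa\Delta N_\varepsilon^5)$. ∎

### 5.3 Large Samples

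The restriction $\kappa\ge1$ pays for the possibility that a single observation carries all the missing information. It can be dropped when the information is spread out.

**A4** The observations are independent, so that $B=\sum_iB_i$ is a sum of log-Laplace transforms, and $\nabla^2B_i\preceq\kappa\nabla^2A$ on the balls of A3.

**Corollary 2.** *Under A1–A4, Theorem 1 holds for every $\kappa>0$.*

For example, in probit regression $A$ is quadratic, and truncation reduces the variance of a Gaussian. We can therefore take $\kappa$ to be the largest leverage score of the design. When $\kappa$ is of order $1/n$, the bound written in terms of $\Delta/n$ and $\varepsilon/n$ does not depend on $n$.

### 5.4 Lower Bounds

Consider any deterministic method that knows $A$ and accesses the data through E-steps at points of its choice. We count its output as one of these points. This includes extrapolation, quasi-Newton and Anderson schemes, with or without line searches.

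**Theorem 2.** *There are absolute constants $c,C'>0$ with the following property. Let $\kappa\in(0,1]$, $\varepsilon>0$ and $\Delta\ge C'\max\{1/\kappa,\varepsilon\}$. For every such method there is a problem satisfying A1–A4, with initial gap at most $\Delta$, on which:*

1. *the first $c\min\{\kappa^{1/6}\Delta\varepsilon^{-5/6},\ \Delta/\varepsilon\}$ points queried by the method have $G>\varepsilon$;*
2. *the first $c\,\Delta/\varepsilon$ iterates of EM have $G>\varepsilon$.*

For any fixed $\kappa\ge1$ and large $\Delta$, the optimal dimension-free complexity is therefore

$$
\Theta(\Delta/\varepsilon)\ \text{ for }\varepsilon\ge1,\qquad\Theta(\Delta/\varepsilon^{5/6})\ \text{ for }\varepsilon\le1 .
$$

The hard problem is a linear regression in which some responses are observed, some lose their sign and some are missing. It adapts the chain of Carmon et al. (2021), who proved the exponent $4/5$, in our units, for functions with Lipschitz derivatives of any order. Zhou (2026) obtained the sharp exponent for such classes with a chain made of blocks. Our chain is in the same spirit. Its purpose is to show that the obstruction occurs for an actual marginal likelihood, and the proof is self-contained.

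## 6 DISCUSSION

The mirror descent view of EM gives a rate that is exact for EM, but it leaves out structure that other methods can use. Because the marginal likelihood comes from a Laplace transform, it has the one-sided higher-order regularity that acceleration needs, for any data. Using it improves $\Delta/T$ to the optimal $(\Delta/T)^{6/5}$ and preserves invariance.

The result concerns exponents. Our constants are large and not optimized, and we make no claim about practical speed. The lower bound is for deterministic methods, in a dimension that grows with the number of steps, and it does not exclude faster methods specific to Gaussian mixtures. We do not know whether the factor $\kappa^{1/6}$ is necessary for large $\kappa$. Curved families, such as hidden Markov models, also remain open, since Proposition 1 uses straight lines in the natural parameters.

---

# Supplementary Materials

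## A Supplementary material for Section 4: Assumptions and Kurtosis

We start with a standard consequence of self-concordance.

**Lemma 1.** *On the ball of A3, $\frac12\nabla^2A(\theta)\preceq\nabla^2A(\phi)\preceq2\nabla^2A(\theta)$.*

*Proof.* Let $\phi_t=\theta+th$ for $t\in[0,1]$, with $0<\|h\|_\theta\le1/(2\sqrt\kappa)$. The skewness bound gives $|\frac d{dt}\|h\|_{\phi_t}^{-1}|\le\sqrt\kappa/2$, so

$$
\|h\|_{\phi_t}\le2/(3\sqrt\kappa).\tag{5}
$$

A symmetric trilinear form on a Euclidean space attains its norm on the diagonal (Nesterov and Nemirovskii, 1994, Appendix 1). Hence $|\nabla^3A(\phi)[h,v,v]|\le\sqrt\kappa\|h\|_\phi\|v\|_\phi^2$. With (5), this gives $|\frac d{dt}\log\|v\|^2_{\phi_t}|\le2/3<\log2$ for all $v\neq0$. ∎

*Proof of Proposition 2.* **Cumulants.** Let $\phi$ have all expected counts at least $a/2$. Let $X$ be the centered inner product of $h$ with the statistics of one observation. Then $\|h\|_\phi^2=\nu\mathbb EX^2$, and (3) gives

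$$
\nabla^4A(\phi)[h,h,h,h]\le\nu\mathbb EX^4\le\kappa\|h\|_\phi^4 .
$$

By Cauchy–Schwarz, $|\nabla^3A(\phi)[h,h,h]|=\nu|\mathbb EX^3|\le\sqrt\kappa\|h\|_\phi^3$.

**The ball.** Let $\theta$ be an EM update and define $\phi_t$ as in Lemma 1. As long as $\phi_t$ stays in $\Omega$ with counts at least $a/2$, inequality (5) holds. Since $\frac d{dt}\mathbb P_{\phi_t}(E_j)=\mathbb E[\mathbf 1_{E_j}X]$, Cauchy–Schwarz gives

$$
\Big|\frac d{dt}\sqrt{\nu\mathbb P_{\phi_t}(E_j)}\Big|\le\tfrac12\|h\|_{\phi_t}\le\frac1{3\sqrt\kappa}\le\frac{\sqrt a}4 .
$$

The counts therefore stay above $9a/16$. Inequality (5) also keeps $A(\phi_t)$ bounded. As $A$ is lower semicontinuous with open domain $\Omega$, the segment cannot reach the boundary of $\Omega$. Both conditions thus persist up to $t=1$, which proves A3.

**The examples.** A polynomial $X$ of degree at most two in a Gaussian vector satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$, by hypercontractivity (Janson, 1997, Theorem 5.10). For a mixture with weights $\pi_j$, write $\mathbb E_j$ for the expectation given $z=j$. Then

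$$
\mathbb EX^4\le81\sum_j\frac{(\pi_j\mathbb E_jX^2)^2}{\pi_j}\le\frac{81(\mathbb EX^2)^2}{\min_j\pi_j}.
$$

In class $j$ of a latent class model, $X=c+\sum_i\zeta_i$ with independent centered $\zeta_i$ of total variance $\sigma^2$. If $p_j$ is the smallest cell probability in the class, then $\mathbb E_j\zeta_i^4\le(\mathbb E_j\zeta_i^2)^2/p_j$. So $\mathbb E_jX^4\le8(c^4+4\sigma^4/p_j)\le32(\mathbb E_jX^2)^2/p_j$, and we sum over classes as before. ∎

**Mixtures with a prior.** The vector $S(x,z)/\nu$ is a convex combination of a point in the closed convex support and the interior point $\nabla A_1(\theta_0)$, with positive weight on the latter. It is therefore a valid mean parameter, and so is $s(\theta)/\nu$. This gives A1. It also shows that $e^{-\mathcal L}$ is a finite sum of bounded terms, which gives A2. Finally, each $\mathbf 1_{E_j}$ is an affine function of the statistics, so moment matching gives $\nu\mathbb P_{\theta^+}(E_j)\ge n_0\mathbb P_{\theta_0}(E_j)$. The right side is the pseudo-count of $E_j$.

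## B Supplementary material for Sections 5.1–5.3: Acceleration of EM

### B.1 The convexity test (Proposition 3)

*Proof.* For $t\in[-r,2r]$, define

$$
\varphi(t)=f(y+te)-f(y),\qquad a(t)=D_A(\theta+y+te,\ \theta+y),\qquad b=a-\varphi .
$$

The function $b$ has the form required by Proposition 1, and $b(0)=0$. The segment lies within distance $3r$ of $\theta$, inside the ball of A3. By Lemma 1 and A3,

$$
a''\le2,\qquad a(t)\le t^2,\qquad a''''\le4\kappa .
$$

**The probes bound an average of the curvature.** Let $\xi$ have the triangular density on $[-r,q]$ with mode $0$. Integration by parts gives

$$
\mathbb E\varphi''(\xi)=\frac2{r+q}\Big(\frac{\varphi(-r)}r+\frac{\varphi(q)}q\Big).
$$

For $q=r$ and $q=2r$, this is at least $-2m/r^2$. The two distributions have means $0$ and $r/3$, and second moments $r^2/6$ and $r^2/2$.

Fix $t\in[0,r/3]$, and let $\xi$ follow the mixture of the two that has mean $t$. Its variance is at most $r^2/2$, so Taylor's theorem gives $\mathbb Ea''(\xi)\le a''(t)+\kappa r^2$. Since $2m/r^2\le\kappa r^2\le1/100$,

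$$
\mathbb Eb''(\xi)\le a''(t)+2\kappa r^2\le3 .\tag{6}
$$

**The probes bound the weight in (2).** At the probes, $b\le a+m$. Convexity of $b$ and $b(0)=0$ then give

$$
b(\xi)\le4r^2+m,\qquad b(t)\ge-\tfrac tr\,b(-r)\ge-\tfrac13(r^2+m).
$$

As $m\le r^2/900$, we get $2(b(\xi)-b(t))\le9r^2$. Using $\kappa\ge1$ and $b''\ge0$, inequality (2) yields

$$
b''(t)\le e^{9\kappa r^2}\,\mathbb Eb''(\xi).\tag{7}
$$

Finally, $e^{9\kappa r^2}\le1+10\kappa r^2$. Combining (6) and (7) gives $b''(t)\le a''(t)+32\kappa r^2$, that is, $\varphi''(t)\ge-\gamma$. ∎

### B.2 Progress in one round (Proposition 4)

*Proof.* Norms and inner products of displacements are those of the Fisher metric at $\theta$. Let $R=r/12$, so that $m=\gamma R^2/2$ and $\gamma=0.32/N^2$. The recursion for $\tau_k$ gives

$$
\tau_{k-1}(\tau_{k-1}-2)=\tau_k(\tau_k-1),\qquad\tfrac12\le\tau_{k-1}-\tau_k\le1 .\tag{8}
$$

In particular $0\le\beta_k\le1$, and $\|u_k\|\le3R$.

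**The basic inequality.** Let $y\in\{y_k,y_{N+1}\}$ and suppose $F(y)\le0$. Then $f(y)\le0$, while every probe has $f\ge-P>-m$. Since $\|u_k-y\|\le4R=r/3$, Proposition 3 shows that $F$ is convex on the segment from $y$ to $u_k$. Thus

$$
F(y)\ge F(u_k)+\langle\operatorname{grad}F(u_k),y-u_k\rangle .
$$

By Lemma 1 and $\nabla^2\mathcal L\preceq\nabla^2A$, the curvature of $F$ is at most $2+\gamma\le3$. On the ball of radius $R$, $F$ therefore lies below

$$
q(h)=F(u_k)+\langle\operatorname{grad}F(u_k),h-u_k\rangle+\tfrac32\|h-u_k\|^2 .
$$

The point $y_{k+1}$ minimizes $q$ on that ball, so $q(y_{k+1})\le q(y)-\frac32\|y-y_{k+1}\|^2$. Together,

$$
F(y_{k+1})\le F(y)+\tfrac32\big(\|u_k-y\|^2-\|y_{k+1}-y\|^2\big).\tag{9}
$$

Write $v_k=y_k-y_{k-1}$. With $y=y_k$, (9) shows that $F(y_k)+\frac32\|v_k\|^2$ does not increase at step $k$. By induction, $F(y_k)\le0$ for all $k\le N+1$. Hence (9) holds for all $k\le N$ and both choices of $y$. It also follows that $f(y_N)\le0$, and that

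$$
\tfrac\gamma2\|y_k\|^2\le-f(y_k)\le P<\tfrac\gamma2R^2 .\tag{10}
$$

The last projection is therefore inactive. As $u_N=y_N$, we have $g:=y_N-y_{N+1}=\frac13\operatorname{grad}F(y_N)$.

**A potential function.** Let $\Phi_k=\frac13(F(y_k)-F(y_{N+1}))$ and $d_k=y_k-y_{N+1}$. Then $\Phi_0\le P/3$, and (9) with $k=N$ and $y=y_N$ gives $\Phi_N\ge\frac12\|g\|^2$. For $0\le k\le N-1$, define

$$
\omega_0=1,\qquad\omega_{k+1}=\frac{\tau_k}{\tau_k-1}\,\omega_k,\qquad\alpha_k=\omega_{k+1}-\omega_k=\frac{\omega_{k+1}}{\tau_k}.
$$

Add $\omega_k/3$ times (9) with $y=y_k$ to $\alpha_k/3$ times (9) with $y=y_{N+1}$. Expanding with $u_k-y_{N+1}=d_k+\beta_kv_k$ and $d_k=d_{k+1}-v_{k+1}$ gives

$$
\begin{aligned}
U_{k+1}&:=\omega_{k+1}\Phi_{k+1}+\tfrac12(\omega_k-\alpha_k)\|v_{k+1}\|^2+\alpha_k\langle v_{k+1},d_{k+1}\rangle\\
&\le\omega_k\Phi_k+\tfrac12\omega_{k+1}\beta_k^2\|v_k\|^2+\alpha_k\beta_k\langle v_k,d_k\rangle .
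\end{aligned}
$$

For $k=0$, the right side is $\Phi_0$. For $k\ge1$, the definitions and (8) give

$$
\alpha_k\beta_k=\alpha_{k-1},\qquad\omega_{k+1}\beta_k^2=\omega_k\big(1-2/\tau_{k-1}\big)=\omega_{k-1}-\alpha_{k-1},
$$

so the right side is $U_k$. Hence $U_N\le P/3$. Since $\tau_{N-1}=3$ and $d_N=g$,

$$
U_N=\omega_N\big(\Phi_N+\tfrac16\|v_N\|^2+\tfrac13\langle v_N,g\rangle\big)\ge\tfrac13\omega_N\|g\|^2 .
$$

This proves $\|\operatorname{grad}F(y_N)\|^2\le9P/\omega_N$.

**Growth of the weights.** By (8),

$$
\omega_{k-1}\tau_{k-1}^2=\omega_k(\tau_k^2-\tau_k+\tau_{k-1})\le\omega_k\tau_k^2\,(1+\tau_k^{-2}).
$$

Also $\tau_k\ge3+(N-1-k)/2$, so $\tau_0\ge N/2$ and $\sum_k\tau_k^{-2}\le\sum_{j\ge6}4/j^2\le4/5$. Since $\omega_{N-1}\tau_{N-1}^2=6\omega_N$, we get $N^2/4\le6e^{4/5}\omega_N$, and so $\omega_N\ge N^2/54$. With (10),

$$
\eta:=\|\operatorname{grad}f(y_N)\|\le\frac{\sqrt{486P}}N+\sqrt{2\gamma P}\le\frac{23\sqrt P}N .
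$$

**From the gradient to the KL divergence.** As $\sqrt m=r/(30N)$, we have $\eta\le r$. Consider the concave function of $h$ maximized in (1), at the point $\theta+y_N$. By Lemma 1, it is at most $\eta\|h\|-\|h\|^2/4$ for $\|h\|\le4r$. It vanishes at $0$ and is non-positive on the sphere $\|h\|=4r$, so by concavity it is non-positive outside. Thus $G(\theta+y_N)\le\eta^2\le529P/N^2$. ∎

### B.3 Large samples (Corollary 2)

*Proof.* The condition $\kappa\ge1$ was used only to obtain (7). Under A4, apply Proposition 1 to each $B_i$, with the affine term chosen so that $b_i'(t)=0$. Since $b_i''\le2\kappa$ and $|\xi-t|\le2r$, we have $b_i(\xi)-b_i(t)\le4\kappa r^2$. So $b_i''(t)\le e^{8\kappa r^2}\mathbb Eb_i''(\xi)$, and summing over $i$ gives (7). ∎

## C Supplementary material for Section 5.4: Lower Bounds

Norms in this appendix are Euclidean. Fix integers $\ell\ge28$ and $J\ge2$, and let $\rho=7/\ell\le1/4$ and $H=J\ell$.

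### C.1 The hard function

Define $W$ by $W(0)=W'(0)=0$ and

$$
W''(t)=\tanh^2(t-\rho)-\tanh^2\rho=\frac{\sinh(t)\sinh(t-2\rho)}{\cosh^2(t-\rho)\cosh^2\rho}.
$$

**Lemma 2.** *We have $-\rho^2\le W''\le1$ and $W\ge-8\rho^4$. For $t\le\rho$ we have $W'(t)\le0$, and $W'(t)\le-\rho^3/32$ if also $|t|\ge\rho/4$.*

*Proof.* The bounds on $W''$ are immediate. By the product formula, $W'$ increases on $(-\infty,0]$ and decreases on $[0,2\rho]$. For $|t|\le\rho/4$, the denominator is at most $\cosh^4(5/16)\le7/4$, so $|W''(t)|\ge\rho|t|$. This gives the claims about $W'$.

Let $\lambda=\tanh^2\rho$. Then $W''\ge-\lambda$ on $[0,2\rho]$ and $W''\ge0$ beyond. For $t\ge3\rho$ we have $W''\ge2\lambda$, because $\tanh^2(2\rho)\ge3\lambda$. Hence $W'\ge0$ on $[4\rho,\infty)$. The minimum of $W$ is thus attained in $[0,4\rho]$, where $W(t)\ge-\rho^2t^2/2\ge-8\rho^4$. ∎

Let $c_i=1$ if $\ell$ divides $i$, and $c_i=\sqrt\ell$ otherwise. For $y\in\mathbb R^H$, put $w_i=c_iy_i$, with the conventions $w_0=\rho$ and $w_{H+1}=w_H$. Define

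$$
\Psi(y)=\frac1{2\ell}\sum_{i=1}^H(w_i-w_{i-1})^2+\sum_{j=1}^JW(w_{j\ell}).
$$

Its partial derivatives are

$$
\partial_i\Psi=c_i\Big[\frac{2w_i-w_{i-1}-w_{i+1}}\ell+\mathbf 1_{\{\ell\mid i\}}W'(w_i)\Big].\tag{11}
$$

By Lemma 2,

$$
\Psi(0)-\inf\Psi\le\frac{\rho^2}{2\ell}+8J\rho^4\le\frac12+\frac{20000\,J}{\ell^4}.\tag{12}
$$

**Lemma 3.** *If $y_H<\rho$, then $\|\nabla\Psi(y)\|^2>3/(2\ell^6)$.*

*Proof.* Let $\sigma_j=w_{j\ell}$ for $0\le j\le J$, and $\sigma_{J+1}=\sigma_J$. For $1\le j\le J$, consider the direction in $y$ that changes $w_i$ by $\max\{0,1-|i-j\ell|/\ell\}$ for $1\le i\le H$. Its squared norm is at most $2$, and the derivative of $\Psi$ along it is

$$
g_j=\frac{2\sigma_j-\sigma_{j-1}-\sigma_{j+1}}{\ell^2}+W'(\sigma_j).
$$

Let $\delta=\rho/(4\ell^2)$, and note that $\rho^3/32\ge6\delta$. We show that some $g_j\le-\delta$.

If $\min_j\sigma_j\le-\rho/4$, then at a minimizing index $g_j\le W'(\sigma_j)\le-6\delta$.

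Otherwise, let $j\ge1$ be the first index with $\sigma_j<\rho$. It exists because $\sigma_J=y_H$. Then $2\sigma_j-\sigma_{j-1}-\sigma_{j+1}\le2\sigma_j-3\rho/4$. If $\sigma_j\le\rho/4$, this and $W'\le0$ give $g_j\le-\delta$. If $\rho/4<\sigma_j<\rho$, then $g_j\le5\delta-6\delta=-\delta$.

Hence $\|\nabla\Psi\|^2\ge\delta^2/2=49/(32\ell^6)$. ∎

### C.2 The hard function is a negative log-likelihood

Let $e_1,\dots,e_H$ be orthonormal in $\mathbb R^{2H}$, let $e_0=0$, and set $y_i(\theta)=\langle e_i,\theta\rangle/3$. The complete data are independent responses $Y_a\sim\mathcal N(\langle a,\theta\rangle,1)$, with design vectors $a$ of three kinds.

- **Observed.** For $1\le i\le H$, take $a=(c_ie_i-c_{i-1}e_{i-1})/(3\sqrt\ell)$. We observe $Y_a$.
- **Sign missing.** For $1\le j\le J$, take $a=e_{j\ell}/(3\cosh\rho)$. We observe only $|Y_a-\rho/\cosh\rho|$, and its value is $\cosh\rho$.
- **Missing.** The vectors above satisfy $\sum aa^\top\preceq\frac59I$. We add unobserved responses to bring this sum to $I$.

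The complete-data family has $S=\sum_aY_a\,a$ and $A(\theta)=\|\theta\|^2/2$.

The observed responses contribute the quadratic part of $\Psi$ to $\mathcal L$, up to an affine function. The $j$th response with a missing sign contributes, up to a constant,

$$
\frac{(y_{j\ell}-\rho)^2}{2\cosh^2\rho}-\log\cosh(y_{j\ell}-\rho),
$$

which has second derivative $W''(y_{j\ell})$. The missing responses contribute nothing. The observed design vectors span the same space as the $e_i$, so we can choose the observed values to match the linear terms. These values do not depend on the choice of the $e_i$. We obtain

$$
\mathcal L(\theta)=\Psi(y(\theta))+\text{const},\qquad G(\theta)=\tfrac12\|\nabla\mathcal L(\theta)\|^2=\tfrac1{18}\|\nabla\Psi(y(\theta))\|^2 .
$$

Now take $n$ independent copies of every response, with the same observed values. This multiplies $A$, $\mathcal L$ and $G$ by $n$, and leaves the EM update unchanged. By Lemma 3,

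$$
y_H(\theta)<\rho\quad\Longrightarrow\quad G(\theta)>\frac n{12\ell^6}.\tag{13}
$$

A1 and A3 hold for every $\kappa$ because $A$ is quadratic, and A2 follows from (12). Each response has $\nabla^2B_i\preceq I$, since a response with a missing sign has conditional variance at most $\cosh^2\rho$. As $\nabla^2A=nI$, A4 holds whenever $n\ge1/\kappa$.

### C.3 Proof of Theorem 2

Take $\theta_1=0$ and

$$
n=\big\lceil\max\{1/\kappa,\ 12\cdot28^6\varepsilon\}\big\rceil,\qquad
\ell=\Big\lfloor\Big(\frac n{12\varepsilon}\Big)^{1/6}\Big\rfloor,\qquad
J=\Big\lfloor\frac{\Delta\ell^4}{40000\,n}\Big\rfloor .
$$

For $C'$ large enough we have $\Delta\ge n$. Then $\ell\ge28$ and $J\ge15$. The initial gap is at most $\Delta$ by (12), and every point with $y_H<\rho$ has $G>\varepsilon$ by (13).

**Any deterministic method.** We use a resisting oracle (Nemirovski and Yudin, 1983). When the method makes its $t$th query, for $t\le H$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to the first $t$ queries. This is possible in dimension $2H$.

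The $t$th query then has $y_i=0$ for all $i\ge t$. By (11), $\partial_i\Psi=0$ at this point for all $i>t$. The values of $\mathcal L$ and $s=\nabla A-\nabla\mathcal L$ there depend only on $e_1,\dots,e_t$, so all answers are consistent with the final problem. The first $H$ queries have $y_H=0$. Up to absolute constants,

$$
H=J\ell\gtrsim\frac{\Delta\ell^5}n\gtrsim\frac\Delta{n^{1/6}\varepsilon^{5/6}}\gtrsim\min\Big\{\frac{\kappa^{1/6}\Delta}{\varepsilon^{5/6}},\ \frac\Delta\varepsilon\Big\}.
$$

**EM.** The EM update is $y^+=y-\frac19\nabla\Psi(y)$. By (11),

$$
w_i^+=w_i+\frac{c_i^2}{9\ell}\,(w_{i-1}-2w_i+w_{i+1})-\tfrac19\mathbf 1_{\{\ell\mid i\}}W'(w_i).
$$

Since $c_i^2\le\ell$ and $W''\le1$, this map is non-decreasing in each of $w_0,\dots,w_H$.

Let $\psi_i=\cosh\big((H+\frac12-i)/\ell\big)$. Then $\psi_{H+1}=\psi_H$ and $\psi_{i-1}-2\psi_i+\psi_{i+1}\le2\psi_i/\ell^2$. Also $-W'(t)\le\rho^2t=49t/\ell^2$ for $t\ge0$. Applied to a positive multiple of $\psi$, the update therefore multiplies each coordinate by at most $1+51/(9\ell^2)\le e^{6/\ell^2}$.

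By induction, after $t$ iterations $w_i\le\rho\,e^{6t/\ell^2}\psi_i/\psi_0$ for all $0\le i\le H$. In particular,

$$
y_H\le\frac{\rho\,e^{6t/\ell^2}}{\cosh J}<\rho\qquad\text{for all }t\le\frac{(J-1)\ell^2}6 .
$$

All these iterates have $G>\varepsilon$, and $(J-1)\ell^2\gtrsim\Delta\ell^6/n\gtrsim\Delta/\varepsilon$. ∎
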